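# On Learning Lipschitz Operators under Singular Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax risk of learning a Lipschitz operator when the $n$ training inputs follow a law $P$ and the error is measured under another law $Q$. For function-valued inputs the two laws are typically mutually singular. Bounds based on density ratios are then infinite, and bounds based on the Wasserstein distance do not vanish as $n$ grows. We measure the shift by $\mathsf W(M)$, the squared Wasserstein distance from $Q$ to the laws whose density with respect to $P$ is at most $M$. We analyze an estimator that reweights and then transports the sample, and we prove a lower bound by duality. For infinite-dimensional outputs, the two bounds determine the sample complexity up to a polynomial for every pair $(P,Q)$ with finite fourth moments. For Gaussian laws with comparable, possibly noncommuting covariances and polynomial spectra, we give a necessary and sufficient condition for the shift to leave the rate unchanged. Many singular pairs satisfy it. In the Gaussian power-law regimes where the shift dominates, the minimax risk is $(1+o(1))\mathsf W(n)$.

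## 1 Introduction

Operator learning and functional regression seek to recover a map whose input is a function, such as the coefficient field of a differential equation. Training inputs are usually simulated from a convenient Gaussian random field, and the fitted map is then applied to inputs with different statistics. We consider the model
$$Y_i=F(X_i)+\xi_i,\qquad X_1,\dots,X_n\overset{\text{iid}}{\sim}P,$$
where $F$ is Lipschitz and the error is measured under a target law $Q$ that differs from the source law $P$.

The classical treatment of covariate shift reweights the sample by $dQ/dP$. In infinite dimensions this ratio rarely exists. By the Feldman–Hájek theorem, even multiplying the covariance of a Gaussian field by $1.01$ produces a singular law. The usual alternative adds $W_2^2(P,Q)$ to the error under $P$, which leaves an error floor. To our knowledge, the minimax rate over Lipschitz maps has not been determined for any singular pair of nondegenerate Gaussian laws, nor has it been known whether such a shift must slow down learning. This paper answers both questions, through four contributions.

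1. For arbitrary $P$ and $Q$, we bound the minimax risk from above and below by the same measure of shift, $\mathsf W$. For infinite-dimensional outputs, this determines the sample complexity up to a polynomial.

2. For a Gaussian target with eigenvalues of order $j^{-b}$, we characterize all source laws that attain the rate of learning without shift. For a Gaussian source with comparable covariance, the criterion is explicit. Let $S_J$ be the squared Hilbert–Schmidt norm of the relative covariance perturbation on the first $J$ principal components. A density ratio exists if and only if $S_J=O(1)$. The rate is preserved if and only if $S_J=O(J^{b/(b+2)})$ for functionals, or $S_J=O(J^{b/(b+1)})$ for operators.

3. When $S_J$ grows like a higher power of $J$, we find the rate and identify the leading term of the risk. We do the same for sources that are rougher or smoother than the target.

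4. We show that the fast rates require knowledge of the source law, even when the density ratio is at most two.

**Literature review.** Without shift, Lipschitz operators cannot be learned at a polynomial rate; see Kovachki et al. (2024), Adcock et al. (2024) and Adcock et al. (2025). Our approximation lemma uses the Hermite expansion and Sobolev embedding that underlie Adcock et al. (2024). Under shift, de Hoop et al. (2023) obtain rates for linear operators, and Oh (2026) treats maps that depend on finitely many linear indices. For general Lipschitz operators, Lara Benitez et al. (2024) and Guerra et al. (2025) give upper bounds containing a Wasserstein term that does not depend on $n$.

In the wider literature on covariate shift, Cortes et al. (2010) and Ma et al. (2023) assume a density ratio with bounded moments. Kalavasis et al. (2024) weaken this requirement for polynomials. Kpotufe and Martinet (2021) and Pathak et al. (2022) allow singular pairs by comparing the masses of balls, and prove optimality in the worst case over families of pairs. For the Gaussian pairs of Section 4.3, the resulting bound cannot go below $(\log n)^{-(b-1)}$, whereas the minimax rate can be $(\log n)^{-(b+1)}$.

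The quantity $\mathsf W$ is a partial transport cost (Caffarelli and McCann, 2010). Its $W_1$ version was proposed as a training objective for domain adaptation by Wu et al. (2019), and Dupuis and Mao (2022) study a related combination of transport and relative entropy. Moving labels along a coupling is the method of Courty et al. (2017). The principle that $n$ samples support a change of measure of entropy about $\log n$ is due to Chatterjee and Diaconis (2018). Our contribution is to show that $\mathsf W$ governs the minimax risk of each individual pair, and to evaluate it.

**Notation.** We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for large $n$, and $a_n\asymp b_n$ if the reverse inequality also holds. Constants $c,C>0$ may change between lines and may depend on the fixed problem, but not on $n$, $M$ or truncation levels. The quadratic Wasserstein distance is $W_2$. For measures, $Q'\le MP$ means $Q'(A)\le MP(A)$ for all Borel sets $A$. Finally, $\|G\|_Q^2=\int\|G\|^2dQ$.

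## 2 Preliminaries and Background

**Problem Set-up.** Let $(\mathcal X,d)$ be a complete separable metric space and $\mathcal Y\neq\{0\}$ a separable real Hilbert space. Let $\mathcal F$ be the class of all 1-Lipschitz maps from $\mathcal X$ to $\mathcal Y$. We assume that $P$ has a finite second moment and $Q$ a finite fourth moment. The errors $\xi_i$ are i.i.d., centered and independent of the inputs, with $\mathbb E\|\xi_i\|^2=\sigma^2<\infty$. All results hold for every such error law, including $\sigma=0$. The minimax risk is
$$\mathcal R_n=\mathcal R_n(P,Q)=\inf_{\hat F}\sup_{F\in\mathcal F}\mathbb E\|\hat F-F\|_Q^2 .$$
The pair is fixed, so estimators may depend on $P$ and $Q$. We say that *transfer is free* if $\mathcal R_n(P,Q)\lesssim\mathcal R_n(Q,Q)$.

**Measure of Shift.** For $M\ge1$, define
$$\mathsf W(M)=\inf\{W_2^2(Q,Q'):\ Q'\text{ is a probability measure and }Q'\le MP\}.$$
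This function is nonincreasing. It equals $W_2^2(P,Q)$ at $M=1$, and it vanishes when $dQ/dP\le M$. It is the transport cost left after the best reweighting with weights at most $M$.

**Complexity of the Target.** For a finite-dimensional subspace $V\subset L^2(Q)$ with orthonormal basis $(\varphi_k)$, write $\Pi_VF=\sum_k\varphi_k\int\varphi_kF\,dQ$. The squared Kolmogorov width of $\mathcal F$ is
$$\mathsf A(D)=\inf_{V\ni 1,\ \dim V\le D}\ \sup_{F\in\mathcal F}\|F-\Pi_VF\|_Q^2 .$$
It does not involve $P$. We also set $h(x)=\int d(x,y)^2P(dy)+2\sigma^2$ and $H=(\int h^2dQ)^{1/2}$, and exclude the trivial case $H=0$.

## 3 Methodology

The estimator passes from $P$ to $Q$ through an intermediate law $Q'$. It reaches $Q'$ by reweighting, which adds variance, and goes from $Q'$ to $Q$ by transport, which adds bias.

> **Algorithm 1 (Reweight and Transport).**
>
> **Input:** The sample; a probability measure $Q'=wP$ with $w\le M$; a coupling $(X,X')$ of $Q$ and $Q'$; a space $V\ni1$ with orthonormal basis $(\varphi_k)$ and $\dim V\le D$.
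>
> **Weighting Step:** Put $\tau=2H\sqrt{(n-1)/(MD)}$ and
> $$g_k(x')=w(x')\,\mathbf 1\{h(x')\le\tau\}\,\mathbb E[\varphi_k(X)\mid X'=x'].$$
>
> **Projection Step:** Compute $\hat\theta_k=\frac1{n-1}\sum_{i=2}^ng_k(X_i)(Y_i-Y_1)$.
>
> **Output:** $\hat F=Y_1+\sum_k\hat\theta_k\varphi_k$.

The centering at $Y_1$ and the cutoff $\tau$ are needed only because $\mathcal F$ is unbounded. The coupling is between population laws. Coupling $Q$ directly to the observed points would incur a quantization error, which can be much larger than the minimax risk.

## 4 Theoretical Analysis

### 4.1 Minimax Risk for Arbitrary Pairs

**Theorem 1 (Upper Bound).** *For $n\ge2$, $M\ge1$ and every integer $D\ge1$,*
$$\mathcal R_n\le\mathsf W(M)+\mathsf A(D)+4H\sqrt{\frac{MD}{n-1}}.$$
*With nearly optimal inputs, Algorithm 1 meets this bound up to an arbitrarily small additive error.*

Both $M$ and $D$ consume samples. In the applications below the first two terms decay logarithmically, so we can take $M$ close to $n$ and $D$ a small power of $n$.

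**Theorem 2 (Lower Bound).** *For $n\ge1$ and $M>1$,*
$$\mathcal R_n\ge(1-1/M)^n\,\mathsf W(M).$$
*If $\dim\mathcal Y=\infty$, then also $\mathcal R_n\ge\frac12\mathsf A(2n)$.*

For the first bound, transport duality produces a set that contains the whole sample with high probability but is far from a typical target input. The data cannot distinguish the distance to this set from its negative. The coefficient of $\mathsf W$ tends to one when $M/n\to\infty$, matching Theorem 1.

**Corollary 1.** *Suppose $\dim\mathcal Y=\infty$. Let $N(\varepsilon)$, $M(\varepsilon)$ and $D(\varepsilon)$ be the least positive integers at which $\mathcal R_n$, $\mathsf W$ and $\mathsf A$, respectively, are at most $\varepsilon$, or $\infty$ if there is none. Then*
$$\tfrac12\max\{M(2\varepsilon),D(2\varepsilon)\}\le N(\varepsilon)\le 2+144H^2\varepsilon^{-2}M(\varepsilon/3)D(\varepsilon/3).$$

### 4.2 Minimax Risk for Gaussian Targets

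**Assumption 1 (Eigenvalue Decay).** $\mathcal X$ is a Hilbert space and $Q=N(0,\Gamma_Q)$. The eigenvectors $(e_j)$ of $\Gamma_Q$ form an orthonormal basis, with nonincreasing positive eigenvalues $\lambda_j\asymp j^{-b}$ for some $b>1$.

Brownian motion and Matérn fields satisfy this assumption. Define
$$\beta=b+1\quad\text{if }\dim\mathcal Y<\infty,\qquad\qquad\beta=b\quad\text{if }\dim\mathcal Y=\infty .$$

**Theorem 3.** *Suppose Assumption 1 holds. For every source $P$, every $\epsilon\in(0,1)$ and all large $n$,*
$$\max\big\{(1-n^{-\epsilon})\mathsf W(n^{1+\epsilon}),\ c(\log n)^{-\beta}\big\}\le\mathcal R_n\le\mathsf W(n^{1-\epsilon})+C_\epsilon(\log n)^{-\beta}.$$
*In particular $\mathcal R_n(Q,Q)\asymp(\log n)^{-\beta}$, and transfer is free if and only if $\mathsf W(M)\lesssim(\log M)^{-\beta}$.*

### 4.3 The Threshold for Gaussian Sources

**Assumption 2 (Comparable Covariances).** $P=N(0,\Gamma_P)$, where $\kappa^{-1}\Gamma_Q\preceq\Gamma_P\preceq\kappa\Gamma_Q$ for some $\kappa\ge1$.

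The covariances need not commute. Set
$$\Delta_{ij}=\frac{\langle\Gamma_Pe_i,e_j\rangle}{\sqrt{\lambda_i\lambda_j}}-\mathbf 1\{i=j\},\qquad S_J=\sum_{i,j\le J}\Delta_{ij}^2,\qquad U_J=\sum_{i,j\ge1}\min(\lambda_i,\lambda_j,\lambda_J)\,\Delta_{ij}^2 .$$
Let $J(L)=\min\{J:S_J\ge L\}$, with $\min\emptyset=\infty$ and $U_\infty=0$. By the Feldman–Hájek theorem (Bogachev, 1998), $P$ and $Q$ are mutually singular exactly when $S_J\to\infty$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold.*

1. *For all large $M$,*
$$c\,U_{J(C\log M)}\le\mathsf W(M)\le C\,U_{J(c\log M)}+CM^{-c}.$$
2. *Transfer is free if and only if $S_J\lesssim J^{b/(\beta+1)}$.*
3. *If $S_J\asymp J^\gamma$ with $0<\gamma\le1$, then*
$$\mathcal R_n\asymp(\log n)^{-\min\{\beta,\ b/\gamma-1\}}.$$
*If in addition $\gamma>b/(\beta+1)$, then $\mathcal R_n=(1+o(1))\,\mathsf W(n)$.*

Reweighting corrects the leading principal components until $S_J$ reaches order $\log n$. The remaining components still make the laws singular, but their variances are small and a Lipschitz map is nearly insensitive to them.

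**Remark 1.** The bound of Pathak et al. (2022) has the form $r^2+n^{-1}\int P(B(x,r))^{-1}Q(dx)$, where $B(x,r)$ is a ball. Under Assumptions 1 and 2, every ball with $r^2\le c(\log n)^{1-b}$ has $P$-mass at most $1/n$, by (F5) in Appendix A. That bound is therefore at least of order $(\log n)^{1-b}$, which exceeds the rate in part 3 for every $\gamma<1$.

## 5 Extensions to Mismatched Smoothness and Unknown Sources

Assumption 2 excludes sources that are rougher or smoother than the target. The same method covers them.

**Theorem 5.** *Suppose Assumption 1 holds and $P=N(0,\Gamma_P)$, where $\Gamma_Pe_j=\mu_je_j$ and $0<\mu_j\asymp j^{-b'}$ with $b'>1$, $b'\neq b$. Then $\mathcal R_n=(1+o(1))\mathsf W(n)\asymp(\log n)^{-s}$, where*
$$s=b'-1\quad\text{if }b'<b,\qquad\qquad s=\frac{b-1}{1+b'-b}\quad\text{if }b'>b .$$

In both cases $s<b-1$. Thus a rougher source is harmful, although it has more variance than the target in all but finitely many principal directions.

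Algorithm 1 uses $P$, which is available when the training inputs are simulated. This dependence cannot be removed in general.

**Theorem 6.** *Suppose Assumption 1 holds. Let $\mathcal P$ consist of the laws $P$ with $Q\le2P$ and $\int\|x\|^2dP\le2\operatorname{tr}\Gamma_Q$. Then $\sup_{P\in\mathcal P}\mathcal R_n(P,Q)\lesssim(\log n)^{-\beta}$. However, every estimator that depends on $Q$ but not on $P$ satisfies*
$$\sup_{P\in\mathcal P}\sup_{F\in\mathcal F}\mathbb E\|\hat F-F\|_Q^2\gtrsim(\log n)^{-(b-1)}.$$

## 6 Examples

Let $Q$ be the law of Brownian motion in $L^2[0,1]$, so that $b=2$, and let $P$ be centered Gaussian with the same eigenvectors. The table gives the exponent $s$ in $\mathcal R_n\asymp(\log n)^{-s}$.

| Source eigenvalues | $\dim\mathcal Y<\infty$ | $\dim\mathcal Y=\infty$ |
|---|---|---|
| $\lambda_j$ | $3$ | $2$ |
| $\lambda_j(1+j^{-a})$, $0<a<\frac12$ | $\min\{3,\frac{1+2a}{1-2a}\}$ | $\min\{2,\frac{1+2a}{1-2a}\}$ |
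| $\theta\lambda_j$, $0<\theta\ne1$ | $1$ | $1$ |
| $j^{-b'}$, $1<b'<2$ | $b'-1$ | $b'-1$ |
| $j^{-b'}$, $b'>2$ | $1/(b'-1)$ | $1/(b'-1)$ |

Every source below the first row is singular with respect to $Q$. In the second row, transfer is free exactly when $a\ge1/4$ for functionals and $a\ge1/6$ for operators.

## 7 Discussion and Future Work

For Lipschitz maps of Gaussian inputs, the cost of a shift is the transport distance that remains after all the reweighting the sample can support. Absolute continuity is not the boundary between free and costly transfer.

**Polynomial Rates.** The two sides of Corollary 1 differ by a maximum versus a product, as well as by the factor $\varepsilon^{-2}$. This does not affect the logarithmic rates above. It does matter in finite dimensions, where we do not claim sharp exponents.

**Unknown Targets and Computation.** We have not shown that one estimator can be optimal for all targets at once. We also make no claim about the computational cost of finding the optimal coupling.

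## Appendix A. Background on Transport and Gaussian Measures

We use the following published facts.

**(F1) Kantorovich duality** (Villani, 2009, Theorem 5.10). $W_2^2(Q,Q')$ is the supremum of $\int\phi\,dQ-\int\psi\,dQ'$ over bounded continuous $\phi,\psi$ with $\phi(x)-\psi(y)\le d(x,y)^2$.

**(F2) Minimax theorem** (Fan, 1953). Let $\mathcal B$ be compact and convex, and let $\mathcal K$ be convex. If $f:\mathcal B\times\mathcal K\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_{\mathcal B}\sup_{\mathcal K}f=\sup_{\mathcal K}\min_{\mathcal B}f$.

**(F3) Transport inequality** (Talagrand, 1996). If $\mu$ is Gaussian on $\mathbb R^N$ with covariance at most $vI$, then $W_2^2(\nu,\mu)\le2v\,\mathrm{KL}(\nu\|\mu)$. In particular, $\nu\le M\mu$ implies $W_2^2(\nu,\mu)\le2v\log M$.

**(F4) Optimal maps** (McCann, 1997; Ambrosio et al., 2008). Between probability densities $q,q'$ on $\mathbb R^N$ with finite second moments, the optimal transport is a map $T=\nabla u$ with $u$ convex. At $q$-almost every point, $T$ has a positive definite derivative in Alexandrov's sense, and $q=q'(T)\det DT$.

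**(F5) Ball and tail estimates.** For a centered Gaussian law, a ball has the largest mass when centered at zero (Anderson's inequality; see Bogachev, 1998). Chernoff's bound gives $\mathbb P(\chi_J^2\le J/2)\le e^{-J/16}$ and $\mathbb P(\chi_J^2\ge5J)\le e^{-J}$.

Under Assumption 1 we write $z_j=\langle x,e_j\rangle/\sqrt{\lambda_j}$. These coordinates are independent standard normal variables under $Q$. Throughout, $y_0\in\mathcal Y$ is a fixed unit vector.

## Appendix B. Proofs for Section 4

### B.1 Proof of the Upper Bound (Theorem 1)

Let $(X,X')$ be independent of the sample, and put $\chi=\mathbf 1\{h(X')\le\tau\}$. Conditionally on $(X_1,Y_1)$, the mean of $\hat\theta_k$ is $\mathbb E[\varphi_k(X)\chi\,(F(X')-Y_1)\mid Y_1]$. Since $\Pi_V$ fixes constants, the conditional mean of $\hat F$ is $\Pi_VG$, where
$$G(x)=\mathbb E[\chi F(X')+(1-\chi)Y_1\mid X=x,\,Y_1].$$
Orthogonality and conditional independence give
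$$\mathbb E\|\hat F-F\|_Q^2\le\|F-\Pi_VF\|_Q^2+\mathbb E\|G-F\|_Q^2+\frac1{n-1}\sum_k\mathbb E\big[g_k(X_2)^2\|Y_2-Y_1\|^2\big].$$

**Bias.** We have $\mathbb E\|Y_1-F(x)\|^2\le h(x)$. By Jensen's inequality,
$$\mathbb E\|G-F\|_Q^2\le\mathbb E[\chi\,d(X,X')^2]+\mathbb E[(1-\chi)h(X)].$$
The function $\sqrt h$ is 1-Lipschitz by Minkowski's inequality. So if $h(X')>\tau$ and $h(X)\le\tau/4$, then $d(X,X')^2\ge\tau/4\ge h(X)$. Also $\mathbb E[h(X)\mathbf 1\{h(X)>\tau/4\}]\le4H^2/\tau$. Hence
$$\mathbb E\|G-F\|_Q^2\le\mathbb E\,d(X,X')^2+4H^2/\tau .$$

**Variance.** We have $\mathbb E[\|Y_2-Y_1\|^2\mid X_2]\le h(X_2)$, which is at most $\tau$ wherever $g_k(X_2)\ne0$. Since $w^2\le Mw$,
$$\int g_k^2\,dP\le M\,\mathbb E\big[\mathbb E[\varphi_k(X)\mid X']^2\big]\le M.$$
The variance term is therefore at most $\tau MD/(n-1)$. Substituting the value of $\tau$ and optimizing over $Q'$, the coupling and $V$ proves the theorem. ∎

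### B.2 Proof of the Lower Bound (Theorem 2) and Corollary 1

**The Shift Term.** The probability measures $Q'\le MP$ form a convex, tight and weakly closed set, which is thus weakly compact. Fix $\eta>0$. By (F1) and (F2), there is a single pair $(\phi,\psi)$ as in (F1) such that
$$\int\phi\,dQ-\int\psi\,dQ'\ge\mathsf W(M)-\eta\qquad\text{for all }Q'\le MP.$$
Choose a quantile $t$ with $P(\psi>t)\le1/M\le P(\psi\ge t)$. The law $Q'=P(\,\cdot\mid\psi\ge t)$ satisfies $Q'\le MP$, so $\int\phi\,dQ-t\ge\mathsf W(M)-\eta$.

Let $A=\{\psi\le t\}$. Then $P(A)\ge1-1/M>0$. Taking the infimum over $y\in A$ in the constraint of (F1) gives $\phi(x)-t\le d(x,A)^2$. Thus $F_0=d(\cdot,A)\,y_0$ belongs to $\mathcal F$ and satisfies $\|F_0\|_Q^2\ge\mathsf W(M)-\eta$.

With probability at least $(1-1/M)^n$, all inputs lie in $A$. On this event $F_0$ and $-F_0$ generate identical data, and
$$\tfrac12\|\hat F-F_0\|_Q^2+\tfrac12\|\hat F+F_0\|_Q^2\ge\|F_0\|_Q^2 .$$
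Taking expectations and letting $\eta\to0$ proves the first bound.

**The Width Term.** This part uses quadratic convexity, in the spirit of Donoho et al. (1990). Let $L_0^2$ be the mean-zero subspace of $L^2(Q)$. For $F\in\mathcal F$ with $\int F\,dQ=0$, let $K_F$ be the integral operator on $L_0^2$ with kernel $\langle F(x),F(x')\rangle$. It is positive with trace $\|F\|_Q^2$, and it has the same nonzero eigenvalues as the covariance of $F(X)$ for $X\sim Q$. Let $r_n(F)$ be the sum of all but its $n$ largest eigenvalues.

The operators $K_F$ form a convex set. Indeed, $(\sqrt tF_1,\sqrt{1-t}F_2)$ is 1-Lipschitz into $\mathcal Y\oplus\mathcal Y$, which is isometric to $\mathcal Y$. The set $\mathcal B=\{B:0\preceq B\preceq I,\ \operatorname{tr}B\le n\}$ is convex and weak-$*$ compact. By (F2), some $B\in\mathcal B$ satisfies
$$\sup_F\operatorname{tr}K_F(I-B)=\sup_F\min_{B'\in\mathcal B}\operatorname{tr}K_F(I-B')=\sup_Fr_n(F).$$
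Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalue above $1/2$. Its rank is at most $2n-1$, and $I-\Pi\preceq2(I-B)$. Adding the constants to its range shows that $\mathsf A(2n)\le2\sup_Fr_n(F)$.

It remains to prove $\mathcal R_n\ge r_n(F)$. Projecting the values of $F$ onto the leading eigenvectors of their covariance changes $r_n(F)$ arbitrarily little. We may therefore assume that $F$ takes values in $\mathbb R^m\subset\mathcal Y$.

Take the true map to be $OF$, where $O$ is a uniformly random orthogonal matrix. Given the inputs, let $E=\operatorname{span}\{F(X_i):i\le n\}$. Let $R$ be the reflection that fixes $E$ and negates $E^\perp$. Then $OR$ has the same conditional law as $O$, and $ORF$ generates the same data as $OF$. Averaging the two losses, the Bayes risk is at least
$$\tfrac14\,\mathbb E\|OF-ORF\|_Q^2=\mathbb E\int\operatorname{dist}(F(x),E)^2\,Q(dx)\ge r_n(F),$$
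because $\dim E\le n$. This proves Theorem 2.

**The Corollary.** If $\mathcal R_n\le\varepsilon$, Theorem 2 gives $\mathsf W(2n)\le2\varepsilon$ and $\mathsf A(2n)\le2\varepsilon$. This is the lower bound. For the upper bound, make each term in Theorem 1 at most $\varepsilon/3$. ∎

### B.3 Proof for Gaussian Targets (Theorem 3)

For the upper bound, apply Theorem 1 and Lemma 1 with $M=n^{1-\epsilon}$ and $D=\lfloor n^{\epsilon/2}\rfloor$. The last term of Theorem 1 is then $O(n^{-\epsilon/4})$. For the lower bound, apply Theorem 2 with $M=n^{1+\epsilon}$, together with Lemma 2. The remaining claims follow because $\mathsf W$ is monotone and vanishes when $P=Q$. ∎

### B.4 Proof for Gaussian Sources (Theorem 4)

Under $P$, the coordinates $z$ have covariance $\Sigma=I+\Delta$, with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. A subscript $N$ on a law or a matrix denotes restriction to $z_1,\dots,z_N$. From the definitions,
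$$S_j-S_{j-1}\le2\kappa^2,\qquad U_J=\sum_{l\ge J}(\lambda_l-\lambda_{l+1})S_l\ge\lambda_JS_J .\tag{1}$$
Also $U_1\le2\kappa^2\operatorname{tr}\Gamma_Q$, so $U_J\downarrow0$ by dominated convergence.

**Lower Bound on $\mathsf W$.** Fix $J$ and $N$. Let $a_j=\min(\lambda_j,\lambda_J)$ and $A=\operatorname{diag}(a_1,\dots,a_N)$. Let $W_A$ be the quadratic Wasserstein distance on $\mathbb R^N$ for the norm $|A^{1/2}z|$. Put $B_{ij}=\min(a_i,a_j)\Delta_{ij}$ for $i,j\le N$, and $u=\operatorname{tr}(B\Delta_N)$. Then $\|A^{-1/2}B\|_{\mathrm{HS}}^2\le u$. For any coupling of $z\sim Q_N$ and $z'\sim P_N$, the Cauchy–Schwarz inequality gives
$$u=\mathbb E\langle B(z+z'),z'-z\rangle\le(1+\sqrt\kappa)\sqrt u\,\big(\mathbb E|A^{1/2}(z-z')|^2\big)^{1/2}.$$
Hence $W_A^2(Q_N,P_N)\ge u/(4\kappa)$.

Now let $Q'\le MP$. Under $P_N$, the vector $A^{1/2}z$ has covariance at most $\kappa\lambda_JI$. By (F3), $W_A^2(Q'_N,P_N)\le2\kappa\lambda_J\log M$. Moreover $W_2(Q,Q')\ge W_A(Q_N,Q_N')$, since $a_j\le\lambda_j$. Apply the triangle inequality and let $N\to\infty$, so that $u\to U_J$:
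$$\sqrt{\mathsf W(M)}\ge\sqrt{U_J/(4\kappa)}-\sqrt{2\kappa\lambda_J\log M}.$$
In view of (1),
$$S_J\ge32\kappa^2\log M\quad\Longrightarrow\quad\mathsf W(M)\ge\frac{U_J}{16\kappa}\ge\frac{\lambda_JS_J}{16\kappa}.\tag{2}$$

**Upper Bound on $\mathsf W$.** Let $w=dQ_J/dP_J$ and $Q'=wP$. Under $P$, write $z_j=m_j(z_1,\dots,z_{j-1})+\sqrt{v_j}\,\zeta_j$, where $m_j$ is linear and the $\zeta_j$ are independent standard normal variables. Under $Q'$, we have $z_j=\zeta_j$ for $j\le J$, and the same recursion holds for $j>J$. In particular, $Q'$ is centered Gaussian.

Any finite linear form in $z$ splits into a form in $z_1,\dots,z_J$ and an independent form in the later $\zeta_j$. Since $I\preceq\kappa\Sigma_J$, its variance under $Q'$ is at most $\kappa$ times its variance under $P$.

Following Talagrand's coordinatewise coupling, pair $z$ with $\sum_j\sqrt{\lambda_j}\zeta_je_j$, which has law $Q$. Let $k_j=\mathrm{KL}(P_j\|Q_j)$. The inequality $(\sqrt v-1)^2\le v-1-\log v$ and the chain rule for relative entropy give, for $j>J$,
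$$\mathbb E_{Q'}(z_j-\zeta_j)^2=\mathbb E_{Q'}m_j^2+(\sqrt{v_j}-1)^2\le\kappa\big(\mathbb E_Pm_j^2+v_j-1-\log v_j\big)=2\kappa(k_j-k_{j-1}).$$
The eigenvalues $s_i$ of $\Sigma_j$ lie in $[\kappa^{-1},\kappa]$, so $k_j=\frac12\sum_i(s_i-1-\log s_i)\le CS_j$. By (1),
$$W_2^2(Q,Q')\le2\kappa\sum_{j>J}\lambda_j(k_j-k_{j-1})\le2\kappa\sum_{l\ge J}(\lambda_l-\lambda_{l+1})k_l\le CU_J .$$

Next let $t=1/(2\kappa)$, and let $s_i$ now be the eigenvalues of $\Sigma_J$. Gaussian integration gives
$$\log\mathbb E_{Q'}w^t=\frac12\sum_{i\le J}\Big[t\log s_i-\log\big(1-t(s_i^{-1}-1)\big)\Big]\le CS_J .$$
The inequality holds because the summand is smooth on $[\kappa^{-1},\kappa]$ and vanishes at $1$ together with its derivative.

Take a small constant $c$ and any finite $J\le J(c\log M)$. Then $S_J\le c\log M+2\kappa^2$ by (1). Markov's inequality gives $Q'(w>M/2)\le M^{-t/2}$ for large $M$, and Lemma 3 yields $\mathsf W(M)\le CU_J+CM^{-t/4}$. Take $J=J(c\log M)$ if this is finite, and let $J\to\infty$ otherwise. Together with (2), this proves part 1.

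**The Threshold and the Rates.** Suppose $S_J\lesssim J^\gamma$ with $0<\gamma\le1$. Then $J(L)\gtrsim L^{1/\gamma}$. Splitting the sum in (1) into dyadic blocks gives
$$U_J\le\sum_{k\ge0}\lambda_{2^kJ}S_{2^{k+1}J}\lesssim J^{\gamma-b}.$$
Part 1 therefore implies
$$\mathsf W(M)\lesssim(\log M)^{1-b/\gamma}.\tag{3}$$
For $\gamma=b/(\beta+1)$, Theorem 3 shows that transfer is free.

Conversely, suppose transfer is free, so that $\mathsf W(M)\lesssim(\log M)^{-\beta}$. We may assume $S_J\to\infty$. Applying (2) with $\log M=S_J/(32\kappa^2)$ gives $\lambda_JS_J\lesssim S_J^{-\beta}$, that is, $S_J\lesssim J^{b/(\beta+1)}$. This proves part 2.

If $S_J\asymp J^\gamma$, then (2) with $J=\lceil C(\log M)^{1/\gamma}\rceil$ shows that (3) is sharp. Part 3 follows from Theorem 3 and Lemma 4. ∎

### B.5 Lemmas

Assumption 1 is in force throughout this subsection.

**Lemma 1.** $\mathsf A(D)\lesssim(\log D)^{-\beta}$.

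*Proof.* Let $F_\alpha$ be the coefficients of $F$ in the orthonormal Hermite basis in $z$, indexed by finitely supported multi-indices $\alpha$. Put $u_j=\lambda_j^{-1}\sum_\alpha\alpha_j\|F_\alpha\|^2$.

Suppose first that $F$ depends on finitely many coordinates and has finite-dimensional range. Gaussian integration by parts gives $u_j=\int\|DF(x)e_j\|^2dQ$. Since $\|DF\|_{\mathrm{op}}\le1$ almost everywhere,
$$u_j\le1,\qquad\sum_ju_j\le\dim\mathcal Y.\tag{4}$$
Averaging out coordinates and projecting the range both preserve $\mathcal F$. By monotone convergence, (4) holds for every $F\in\mathcal F$.

For $L\ge1$, set $a_j=\log(1+(j/L)^b)$ and $\mathcal I=\{\alpha:\sum_ja_j\alpha_j<L\}$. Then $0\in\mathcal I$ and
$$|\mathcal I|\le e^L\prod_j(1-e^{-a_j})^{-1}=e^L\prod_j\big(1+(L/j)^b\big)\le e^{CL},$$
because $\int_0^\infty\log(1+x^{-b})\,dx<\infty$. Furthermore,
$$\sum_{\alpha\notin\mathcal I}\|F_\alpha\|^2\le\frac1L\sum_ja_j\lambda_ju_j\le CL^{-b-1}\sum_j\vartheta(j/L)\,u_j,\qquad\vartheta(x)=\frac{\log(1+x^b)}{x^b}.$$
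The function $\vartheta$ is decreasing, integrable and at most one. By (4), the last sum is at most $\min\{\dim\mathcal Y,CL\}$. Taking $L=c\log D$ finishes the proof. ∎

**Lemma 2.** *For every source $P$, $\mathcal R_n\gtrsim(\log n)^{-\beta}$.*

*Proof.* Write $z=(z_1,\dots,z_N)$, where $N\asymp\log n$ is chosen below.

(1) Suppose $\dim\mathcal Y=\infty$. Let $\Phi:\mathbb R^N\to\mathcal Y$ be a feature map of the kernel $e^{-|z-z'|^2/2}$. It has unit norm and is 1-Lipschitz. Hence $F=\sqrt{\lambda_N}\,\Phi(z)$ lies in $\mathcal F$, and $\|F\|_Q^2=\lambda_N$. The integral operator of this kernel on $L^2(Q)$ has squared Hilbert–Schmidt norm $\mathbb E\,e^{-|z-z'|^2}=5^{-N/2}$. For $\dim V\le2n$, it follows that
$$\|\Pi_VF\|_Q^2\le\lambda_N\sqrt{2n}\,5^{-N/4}.$$
For $N=\lceil C\log n\rceil$ we obtain $\mathsf A(2n)\ge\lambda_N/2$, and Theorem 2 applies.

(2) Suppose $\dim\mathcal Y<\infty$. We partition the space using exponential clocks, as in Buchbinder et al. (2013). For $v\in\{\pm1\}^N$, draw independent standard exponential variables $E_v$ and independent fair signs $s_v$. Define
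$$\ell_v(x)=\langle v,z\rangle-\log E_v,\qquad f_v=\Big(\ell_v-\max_{v'\ne v}\ell_{v'}\Big)_+,\qquad\Lambda^2=\sum_{j\le N}\lambda_j^{-1}.$$
Each $f_v$ is $2\Lambda$-Lipschitz, and at most one is nonzero at any point. Thus $F=(4\Lambda)^{-1}\sum_vs_vf_v\,y_0$ lies in $\mathcal F$.

Let $p_v(x)=\prod_{j\le N}e^{v_jz_j}/(2\cosh z_j)$; these numbers sum to one. The maximizer $v(x)$ of $\ell_v(x)$ is the index of the smallest clock $E_v/p_v(x)$, so it has law $p(x)$. The smallest clock is exponential with rate one. Given its value and index, the wait for the second is exponential with rate at most one. Since $f_{v(x)}(x)$ is the logarithm of the ratio of these two clocks, it is at least $\log2$ with probability at least $1/2$.

Let $X\sim Q$ be independent of everything else. By symmetry, $\mathbb E\sqrt{p_v(X)}=(\theta/\sqrt2)^N$, where $\theta=\mathbb E\sqrt{e^{z_1}/\cosh z_1}$. Strict Jensen's inequality gives $\theta<1$. For every $x'$,
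$$\mathbb P\big(v(X)=v(x')\big)\le\mathbb E\sum_v\min\{p_v(X),p_v(x')\}\le(\theta/\sqrt2)^N\sum_v\sqrt{p_v(x')}\le\theta^N .$$
Choose $N\asymp\log n$ with $n\theta^N\le1/4$. With probability at least $1/4$, we have both $f_{v(X)}(X)\ge\log2$ and $v(X)\ne v(X_i)$ for all $i$. This event does not involve the signs, and on it the data do not depend on $s_{v(X)}$. The Bayes risk is therefore at least $(\log2)^2/(64\Lambda^2)\asymp N^{-b-1}$. ∎

**Lemma 3.** *Let $Q'=wP$ be a centered Gaussian law with $Q'(w>M/2)\le\eta\le1/2$. Then*
$$\mathsf W(M)\le34\,W_2^2(Q,Q')+32\sqrt\eta\,\operatorname{tr}\Gamma_Q .$$

*Proof.* The law $Q''=Q'(\,\cdot\mid w\le M/2)$ satisfies $Q''\le MP$ and $Q''\le2Q'$. Let $m=\int\|x\|^2dQ'$. Since $Q'$ is Gaussian, $\int\|x\|^4dQ'\le3m^2$. Keep a draw from $Q'$ when $w\le M/2$, and otherwise replace it by an independent draw from $Q''$. This coupling gives
$$W_2^2(Q',Q'')\le2\sqrt{3\eta}\,m+4\eta m\le8\sqrt\eta\,m.$$
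Combine this with $m\le2\operatorname{tr}\Gamma_Q+2W_2^2(Q,Q')$ and $\mathsf W(M)\le2W_2^2(Q,Q')+2W_2^2(Q',Q'')$. ∎

**Lemma 4.** *Let $P$ be centered Gaussian with injective covariance. Then $\omega(L)=\mathsf W(e^L)$ is convex. If also $\omega(L)\asymp L^{-s}$ with $s<\beta$, then $\mathcal R_n=(1+o(1))\mathsf W(n)$.*

*Proof.* Project both laws onto the first $N$ eigenvectors of $\Gamma_P$, and let $\mathsf W_N$ be the resulting function. Projection gives $\mathsf W_N\le\mathsf W$. Conversely, append an independent copy of the remaining coordinates of $P$ to a feasible projected law. This shows that $\mathsf W-\mathsf W_N$ is at most the sum of the second moments of the discarded coordinates under $P$ and $Q$. Hence $\mathsf W_N\to\mathsf W$, and it suffices to prove convexity in $\mathbb R^N$, where $P$ and $Q$ have densities $p$ and $q$.

We interpolate along a generalized geodesic (Ambrosio et al., 2008). For $i=0,1$, let $Q_i'\le M_iP$, and let $T_i$ be the optimal map from $Q$ to $Q_i'$. By (F4), there is a set $\Omega$ of full measure on which $DT_i\succ0$ and $q\le M_i\,p(T_i)\det DT_i$.

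Put $T=(1-t)T_0+tT_1$. It is the gradient of a convex function whose Hessian is positive definite on $\Omega$. Such a function is not affine on any segment starting in $\Omega$, so $T$ is injective on $\Omega$. Both $p$ and the determinant on positive definite matrices are log-concave. Therefore
$$q\le M_0^{1-t}M_1^t\,p(T)\det DT\quad\text{on }\Omega .$$
By the area formula, the image of $Q$ under $T$ is at most $M_0^{1-t}M_1^tP$. Also
$$|Tx-x|^2\le(1-t)|T_0x-x|^2+t|T_1x-x|^2.$$
Integrating and taking infima over $Q'_0,Q'_1$ proves convexity.

Now suppose $\omega(L)\asymp L^{-s}$. For $0<\epsilon<1/2$ and large $L$, convexity gives
$$\omega((1-\epsilon)L)\le(1-2\epsilon)\omega(L)+2\epsilon\,\omega(L/2)\le(1+C\epsilon)\omega(L),$$
$$\omega((1+\epsilon)L)\ge2\omega(L)-\omega((1-\epsilon)L)\ge(1-C\epsilon)\omega(L),$$
with $C$ independent of $\epsilon$. Insert these bounds in Theorem 3 with $L=\log n$, and use $L^{-\beta}=o(\omega(L))$. Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

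## Appendix C. Proofs for Section 5

### C.1 Proof for Mismatched Smoothness (Theorem 5)

Put $b_*=\min(b,b')$, $\delta=b'-b_*$ and $L=\log M$. Then $s=(b_*-1)/(1+\delta)<\beta$. By Lemma 4, it suffices to show $\mathsf W(M)\asymp L^{-s}$.

**Lower Bound.** Project onto the span of $e_{J+1},\dots,e_{2J}$. The Wasserstein distance between the projections of $P$ and $Q$ is at least the absolute difference of their root second moments. Since $b\ne b'$, this is at least $cJ^{(1-b_*)/2}$ for large $J$. By (F3) and the triangle inequality,
$$\sqrt{\mathsf W(M)}\ge cJ^{(1-b_*)/2}-CJ^{-b'/2}\sqrt L .$$
Taking $J=\lceil C'L^{1/(1+\delta)}\rceil$ with $C'$ large gives $\mathsf W(M)\gtrsim L^{-s}$.

**Upper Bound.** Let $Q'=wP$ be centered Gaussian with eigenvectors $e_j$ and eigenvalues $\nu_j$, where $\nu_j=\lambda_j+J^{-b'}$ for $j\le J$ and $\nu_j=\mu_j$ for $j>J$. Then
$$W_2^2(Q,Q')\le\sum_j\big(\sqrt{\lambda_j}-\sqrt{\nu_j}\big)^2\le J^{1-b'}+\sum_{j>J}(\lambda_j+\mu_j)\le CJ^{1-b_*}.$$
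For $j\le J$, we have $\mu_j/\nu_j\le C(J/j)^{b'}$ and $\nu_j/\mu_j\le CJ^\delta$. Also $\sum_{j\le J}\log(J/j)\le J$. Under $Q'$, with independent standard normal $\zeta_j$, it follows that
$$\log w=\frac12\sum_{j\le J}\Big[\log\frac{\mu_j}{\nu_j}+\Big(\frac{\nu_j}{\mu_j}-1\Big)\zeta_j^2\Big]\le CJ+CJ^\delta\sum_{j\le J}\zeta_j^2 .$$
Take $J=\lfloor cL^{1/(1+\delta)}\rfloor$ with $c$ small. By (F5), $Q'(w>M/2)\le e^{-J}$. Lemma 3 gives $\mathsf W(M)\lesssim J^{1-b_*}+e^{-J/2}\lesssim L^{-s}$. ∎

### C.2 Proof for Unknown Sources (Theorem 6)

For $P\in\mathcal P$ we have $\mathsf W(2)=0$, and $H$ is bounded uniformly over $\mathcal P$. Theorem 1 and Lemma 1, with $D=\lfloor\sqrt n\rfloor$, give the first claim.

The lower bound is a birthday argument of the kind used by Ben-David and Urner (2012). Let $m=n^3$, $J=\lceil80\log n\rceil$ and $r^2=J\lambda_J/8$, so that $r^2\asymp(\log n)^{1-b}$. By (F5), every ball of radius $2r$ has $Q$-mass at most $\mathbb P(\chi_J^2\le J/2)\le n^{-5}$.

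Draw $Z=\{Z_1,\dots,Z_m\}$ independently from $Q$, along with a fair sign $s_0$. Set
$$P_Z=\frac12Q+\frac1{2m}\sum_{l\le m}\delta_{Z_l},\qquad F(x)=s_0\big(\min\{d(x,Z),2r\}-r\big)\,y_0 .$$
Then $F\in\mathcal F$. By the law of large numbers, $P_Z\in\mathcal P$ with probability $1-o(1)$.

To generate the data, independently draw $\tilde X_0,\dots,\tilde X_n$ from $Q$, fair signs $s_1,\dots,s_n$, and uniform indices $l_1,\dots,l_n\in\{1,\dots,m\}$. Put $X_i=\tilde X_i$ if $s_i=1$, and $X_i=Z_{l_i}$ otherwise. Given $Z$, these inputs are i.i.d. from $P_Z$. The test point is $\tilde X_0$.

With probability at least $1-1/n$, the indices $l_i$ are distinct. Conditionally on this event, $\tilde X_0,X_1,\dots,X_n$ are i.i.d. from $Q$ and independent of all the signs. Hence $s_0$ is independent of the pair formed by $\tilde X_0$ and the surrogate data $(X_i,\ s_0s_iry_0+\xi_i)_{i\le n}$. Any prediction computed from this pair is at distance at least $r$ from $s_0ry_0$ with probability at least $1/2$.

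With probability at least $1-(n+1)mn^{-5}$, no $\tilde X_i$ lies within distance $2r$ of $Z$. In that case the surrogate data equal the true data, and $F(\tilde X_0)=s_0ry_0$. Consequently,
$$\mathbb P\big(P_Z\in\mathcal P,\ \|\hat F(\tilde X_0)-F(\tilde X_0)\|\ge r\big)\ge\tfrac12-o(1).$$
Some realization of $(Z,s_0)$ with $P_Z\in\mathcal P$ therefore has risk at least $(\frac12-o(1))r^2$. ∎
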